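\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newcommand{\tK}{\widetilde{K}_{M}}
\newcommand{\tpi}{\widetilde{\pi}_{M}}

\title{Short Proofs for Exact and Approximate MCMC\\ on Latent Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a latent Markov random field involves two intractable integrals, one over the hidden field and one in the normalising constant. \citet{Everitt2012} deals with them by combining particle MCMC with the exchange algorithm, and proves two theorems. The first says that the combination has the correct target. The second says that when an inner Markov chain replaces exact simulation from the field, the target and the rate of convergence change only slightly. We give short, self-contained proofs of both, under fewer hypotheses. For the first, a suitable reference measure absorbs both the particle system and the normalising constant. For the second, one binomial expansion and one geometric series give the existence of the approximate target, its distance from the true target and an explicit rate of convergence.
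\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

This paper is concerned with the justification of Markov chain Monte Carlo (MCMC) for random fields that are observed with noise, such as images and social networks. For these models \citet{Everitt2012} introduced \emph{exchange marginal particle MCMC} (EMPMCMC), which joins the particle method of \citet{ADH2010} to the exchange algorithm of \citet{Murray2006}. Theorem 1 of that paper shows that EMPMCMC targets the posterior.

An exchange move needs an exact draw from the field, and in practice this is usually replaced by $M$ steps of an inner Markov chain. Theorem 2 of the same paper shows that, if the exact algorithm is uniformly ergodic and $M$ is large, the approximate algorithm converges almost as quickly to almost the same distribution. Our aim is to prove both theorems with as little machinery as possible. We keep their original numbering.

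\subsection{Models}

Let $\theta\in\Theta$ be a parameter with prior $p(\theta)$, let $x\in\mathcal{X}$ be the hidden field, and let $y\in\mathcal{Y}$ be the data. The model is $f(x,y|\theta)=\gamma(x,y|\theta)/Z(\theta)$, where $\gamma$ can be evaluated and $Z(\theta)\in(0,\infty)$ cannot. The posterior is
\begin{equation}
p(\theta,x|y)=\frac{p(\theta)\gamma(x,y|\theta)}{Z(\theta)p(y)},\qquad 0<p(y)<\infty.\label{eq:post}
\end{equation}
Densities are taken with respect to $\sigma$-finite measures, and all functions and kernels are jointly measurable in their arguments. We use one symbol for a measure and its density, and write $\mu(h)=\int h\,d\mu$.

\subsection{Existing Proofs}

The original proofs owe most of their length to three constructions.
\begin{enumerate}
\item \textbf{An extended target} is written down for every particle and ancestor index, and is divided by the proposal density along a selected line of descent.
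\item \textbf{The exact and approximate chains are compared after $n$ steps,} using a telescoping sum.
\item \textbf{The approximate chain is cut into blocks} on which it contracts. The block length is tuned so that little is lost on converting back to a rate per step.
\end{enumerate}
None of these is needed. Section \ref{sec:exact} describes EMPMCMC and what replaces the first construction, and section \ref{sec:approx} describes the approximate algorithms and what replaces the other two. Section \ref{sec:disc} assesses the gain. The theorems are stated and proved in appendices A and B, and neither proof relies on a result from the papers we cite.

\section{THE EXACT ALGORITHM}\label{sec:exact}

\subsection{The SMC Sampler}\label{sec:smc}

Fix $\theta$. A sequential Monte Carlo (SMC) sampler \citep{DDJ2006} is specified by unnormalised targets $\gamma_{1},\dots,\gamma_{T}$ on $\mathcal{X}$, an initial proposal $F_{1}$, and forward and backward Markov kernels $F_{k}$ and $R_{k}$ for $k\geq2$. All of these may depend on $\theta$, and the last target is $\gamma_{T}(x)=p(\theta)\gamma(x,y|\theta)$. The incremental weights $G_{k}$ are the density ratios defined by
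\begin{equation}
F_{1}(dx)G_{1}(x)=\gamma_{1}(dx),\qquad
\gamma_{k-1}(dx)F_{k}(x,dx')G_{k}(x,x')=\gamma_{k}(dx')R_{k}(x',dx).\label{eq:G}
\end{equation}
Their existence is the usual support condition of importance sampling, which is implicit in \citet{Everitt2012}.

We run the sampler with $P$ particles $x^{i}$ that carry \emph{unnormalised} weights $W^{i}$, and write $S=\sum_{i}W^{i}$ for the current total.
\begin{enumerate}
\item Draw each $x^{i}$ from $F_{1}$ and give it weight $G_{1}(x^{i})/P$.
\item For $k=2,\dots,T$:
\begin{enumerate}
\item Resample, replacing particle $i$ by a random number $O^{i}$ of copies, where $\sum_{i}O^{i}=P$. Give each copy weight $S/P$.
\item Move each particle from its position $x$ to $x'\sim F_{k}(x,\cdot)$, and multiply its weight by $G_{k}(x,x')$.
\end{enumerate}
\item Return $\phi=S$ and one particle $x$, equal to $x^{i}$ with probability $W^{i}/S$.
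\end{enumerate}
If $S$ reaches zero, the weights stay at zero and particles are selected arbitrarily. Stage $k$ multiplies $S$ by the average incremental weight, so $\phi$ is the usual product estimate of the normalising constant of $\gamma_{T}$. We denote the law of the output by $Q_{\theta}(dx,d\phi)$.

\subsection{The Exchange Move}

From the state $z=(\theta,x,\phi)$, an iteration of EMPMCMC has three steps.
\begin{enumerate}
\item Propose $\theta^{*}\sim q(\cdot|\theta)$, and simulate an auxiliary field $u\in\mathcal{X}\times\mathcal{Y}$ from $f(\cdot|\theta^{*})$.
\item Independently of $u$, run the SMC sampler to obtain $(x^{*},\phi^{*})\sim Q_{\theta^{*}}$.
\item Move to $z^{*}=(\theta^{*},x^{*},\phi^{*})$ with probability
\begin{equation}
1\wedge\frac{\phi^{*}q(\theta|\theta^{*})\gamma(u|\theta)}{\phi\,q(\theta^{*}|\theta)\gamma(u|\theta^{*})},\label{eq:acc}
\end{equation}
and otherwise stay at $z$. Any convention may be used when the denominator is zero.
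\end{enumerate}
This is the algorithm in appendix A of \citet{Everitt2012}. That description also stores values of $\theta^{*}$ and $u$, which we omit since later iterations never read them.

\subsection{Proving Exactness}

The original proof combines the extended target of \citet{ADH2010} with a result of \citet{Tierney1998} on deterministic moves. We instead take $Q_{\theta}(dx,d\phi)\,d\theta/Z(\theta)$ as a reference measure. Relative to it, the target and the proposal have densities that involve neither $Z$ nor the law of the particles, and detailed balance takes one line.

The only fact needed about $Q_{\theta}$ is a first moment identity, known as \emph{proper weighting} \citep{Liu2001,Naesseth2015}; see also \citet[Proposition 7.4.1]{DelMoral2004}. We prove it by the standard conditioning argument, which is shortened by giving resampled particles the average weight, as in \citet{Martino2018}. \citet{Finke2026} treat much more general resampling schemes. Weighting the law of an estimate by its value is the pseudo-marginal idea \citep{Beaumont2003,AR2009}, and checking balance for each fixed $u$ is suggested by \citet{Murray2006}.

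\section{APPROXIMATE ALGORITHMS}\label{sec:approx}

\subsection{Inexact Simulation From the Field}

Consider a chain whose state $z$ includes $\theta$. An exact iteration proposes $\theta^{*}$, draws $u$ from a distribution $\pi_{\theta^{*}}$, and then produces the next state from a Markov kernel $H$. An approximate iteration obtains $u$ from $M$ steps of a kernel $L_{\theta^{*}}$, started at a fixed point $v_{0}$. The two transition kernels are
\begin{align}
K(z,\cdot)&=\iint q(d\theta^{*}|\theta)\,\pi_{\theta^{*}}(du)\,H(z,\theta^{*},u;\cdot),\label{eq:K}\\
\tK(z,\cdot)&=\iint q(d\theta^{*}|\theta)\,L_{\theta^{*}}^{M}(v_{0},du)\,H(z,\theta^{*},u;\cdot).\label{eq:Kt}
\end{align}
In Theorem 2 of \citet{Everitt2012}, $H$ either accepts $(\theta^{*},u)$ or stays at $z$, as in the auxiliary variable method of \citet{Moller2006}. Leaving $H$ arbitrary costs nothing, and covers at the same time the exchange algorithm, EMPMCMC and the approximate Bayesian computation sampler of \citet{Marjoram2003}.

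\subsection{Proving Stability}

There are two things to show: that the bias is small, and that the rate of convergence is nearly preserved. The original proof, modelled on \citet[Theorem 9]{AR2009}, uses telescoping for the first and adds blocking for the second.

The telescoping bounds of \citet{Mitrophanov2005}, \citet{Alquier2016} and \citet{RS2018} compare the approximate chain with the exact one. They give the bias, but a further argument is needed for the rate at which the approximate chain reaches its own limit. Short proofs are available when $K$ contracts in a single step \citep{JMMD2015,JM2017,RSQ2024}. In total variation this is a stronger assumption than uniform ergodicity: it fails, for example, for a Metropolis chain taking short bounded steps on a long interval. Applying those proofs to a power of $K$ brings back the blocks. Stability can also be approached through spectral perturbation theory \citep{FHL2013}.

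Our approach is to subtract the \emph{exact} target $\pi$ from the \emph{approximate} kernel. If $B(z,\cdot)=\tK(z,\cdot)-\pi$, then one step of the approximate chain sends a distribution $\mu$ to $\pi+\mu B$. Iterating this affine map produces a geometric series, so every conclusion follows from a bound on $B^{n}$. That bound comes from the binomial theorem.

Both devices are classical elsewhere. The expansion of a perturbed power is used in the stability theorem of Kreiss and Strang for difference schemes \citep[section 3.9]{RM1967}. The series is a version of the fundamental matrix formulae for finite chains \citep{Schweitzer1968,Kemeny1981}.

\section{DISCUSSION}\label{sec:disc}

The larger gain is in Theorem \ref{thm:approx}, for which we know of no equally short proof in this generality. The argument has no block length to choose, and uses no coupling, ergodicity coefficient or comparison of the two chains after $n$ steps. It also removes two of the original hypotheses: the proposal density need not be bounded, and the existence of the approximate target is proved instead of assumed.

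The rate improves as well. In the notation of appendix B, blocks of length $m$ in the original proof give the rate $(C_{K}\rho_{K}^{m}+c\rho_{L}^{M})^{1/m}$, for a constant $c>0$. Keeping this below a fixed number less than one forces $m=O(M)$. When $C_{K}>1$, it therefore exceeds $\rho_{K}$ by at least a multiple of $1/M$. Our rate exceeds $\rho_{K}$ by a multiple of $\rho_{L}^{M}$.

For Theorem \ref{thm:exact} the ingredients are known, and we claim only their arrangement into a proof that is much shorter than the original. It does not use the original assumption that each individual ancestor index is distributed according to the normalised weights.

\appendix

\section*{Appendix A: Invariance of the Posterior}

We use the sampler and the notation of section \ref{sec:exact}.

\begin{thm}\label{thm:exact}
Suppose that resampling is unbiased, so that $O^{i}$ has conditional mean $PW^{i}/S$ given the past. Then for all $P,T\geq1$, EMPMCMC is reversible with respect to a distribution $\pi$ whose $(\theta,x)$ marginal is $p(\theta,x|y)$.
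\end{thm}

\begin{proof}
We first find the mean of the weighted particles, and then check detailed balance.

For $h\geq0$ put $\eta(h)=\sum_{i}W^{i}h(x^{i})$. We claim that $\mathbb{E}\,\eta(h)=\gamma_{k}(h)$ after stage $k$, for every such $h$. For $k=1$ this is the first identity in (\ref{eq:G}). For $k\geq2$, resampling replaces $\eta(h)$ by $(S/P)\sum_{i}O^{i}h(x^{i})$, whose conditional mean is $\eta(h)$. Moving replaces $\eta(h)$ by a variable with conditional mean $\eta(\bar{h})$, where
\[
\bar{h}(x)=\int F_{k}(x,dx')G_{k}(x,x')h(x').
\]
Since $\gamma_{k-1}(\bar{h})=\gamma_{k}(h)$ by (\ref{eq:G}), the claim follows by induction. In the final selection $\phi h(x)$ has conditional mean $\eta(h)$, so
\begin{equation}
\int\phi\,h(x)\,Q_{\theta}(dx,d\phi)=\int p(\theta)\gamma(x,y|\theta)h(x)\,dx.\label{eq:proper}
\end{equation}

Now define
\[
\lambda(dz)=\frac{Q_{\theta}(dx,d\phi)\,d\theta}{Z(\theta)},\qquad\pi(dz)=\frac{\phi}{p(y)}\,\lambda(dz).
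\]
By (\ref{eq:post}) and (\ref{eq:proper}), $\pi$ has marginal $p(\theta,x|y)$, and in particular has mass one. The proposed pair $(z^{*},u)$ has law $q(\theta^{*}|\theta)\gamma(u|\theta^{*})\,\lambda(dz^{*})\,du$. Multiplying this by $\pi(dz)$ and by (\ref{eq:acc}), and integrating over $u$, shows that accepted moves from $z$ to $z^{*}$ have measure
\[
\frac{\lambda(dz)\lambda(dz^{*})}{p(y)}\int\min\bigl\{\phi\,q(\theta^{*}|\theta)\gamma(u|\theta^{*}),\ \phi^{*}q(\theta|\theta^{*})\gamma(u|\theta)\bigr\}\,du.
\]
This is symmetric in $z$ and $z^{*}$. Rejected moves contribute only to the diagonal, so the chain is reversible with respect to $\pi$.
\end{proof}

We note that the proof is unchanged if the state retains the whole particle system, with $Q_{\theta}$ as its law. It also allows step 2(a) of the sampler to be skipped on the basis of the current weights, since doing nothing preserves $\eta(h)$. It therefore covers the adaptive stratified resampling used in the experiments of \citet{Everitt2012}.

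\section*{Appendix B: Bias and Convergence Rate Under Inexact Simulation}

For a finite signed measure, let $\|\mu\|=\sup_{|h|\leq1}|\mu(h)|$ be the total variation norm, which is complete. For a signed kernel, let $\|A\|=\sup_{z}\|A(z,\cdot)\|$. Then $\|\mu A\|\leq\|\mu\|\|A\|$ and $\|AA'\|\leq\|A\|\|A'\|$.

\begin{thm}\label{thm:approx}
Let $K$ and $\tK$ be given by (\ref{eq:K}) and (\ref{eq:Kt}), and let $\pi$ be an invariant distribution of $K$. Suppose that there are $C_{K},C_{L}\in(0,\infty)$ and $\rho_{K},\rho_{L}\in(0,1)$ such that, for all $z$, $\theta$ and $n\geq1$,
\begin{equation}
\|K^{n}(z,\cdot)-\pi\|\leq C_{K}\rho_{K}^{n},\qquad
\|L_{\theta}^{n}(v_{0},\cdot)-\pi_{\theta}\|\leq C_{L}\rho_{L}^{n}.\label{eq:hyp}
\end{equation}
Put $C=1\vee C_{K}$, $d_{M}=C_{L}\rho_{L}^{M}$ and $r_{M}=\rho_{K}+Cd_{M}$. If $r_{M}<1$, then $\tK$ has a unique invariant distribution $\tpi$, and for all $z$ and $n\geq1$,
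\begin{equation}
\|\tK^{n}(z,\cdot)-\tpi\|\leq2Cr_{M}^{n},\qquad
\|\pi-\tpi\|\leq\frac{Cd_{M}}{1-r_{M}}.\label{eq:explicit}
\end{equation}
In particular, for each $\epsilon\in(0,\rho_{K}^{-1}-1)$ there is an $M_{0}$ such that, for all $M\geq M_{0}$, all $z$ and all $n\geq1$,
\begin{equation}
\|\tK^{n}(z,\cdot)-\tpi\|\leq2C\bigl(\rho_{K}(1+\epsilon)\bigr)^{n},\qquad
\|\pi-\tpi\|\leq\frac{C_{K}\,\epsilon}{1-\rho_{K}}.\label{eq:original}
\end{equation}
\end{thm}

\begin{proof}
Let $\Pi$ be the kernel with $\Pi(z,\cdot)=\pi$ for every $z$, and set
\[
A=K-\Pi,\qquad E=\tK-K,\qquad B=\tK-\Pi=A+E.
\]
Since $K\Pi=\Pi K=\Pi^{2}=\Pi$, we have $A^{n}=K^{n}-\Pi$ for $n\geq1$. Hence $\|A^{n}\|\leq C\rho_{K}^{n}$ for all $n\geq0$. Since the Markov kernel $H$ does not increase the norm, subtracting (\ref{eq:K}) from (\ref{eq:Kt}) gives
\[
\|E(z,\cdot)\|\leq\int q(d\theta^{*}|\theta)\,\|L_{\theta^{*}}^{M}(v_{0},\cdot)-\pi_{\theta^{*}}\|\leq d_{M}.
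\]

Multiply out $(A+E)^{n}$. There are $\binom{n}{j}$ terms with exactly $j$ factors $E$, each of the form $A^{n_{0}}EA^{n_{1}}\cdots EA^{n_{j}}$ with $n_{i}\geq0$ and $n_{0}+\dots+n_{j}=n-j$. Therefore
\begin{equation}
\|B^{n}\|\leq\sum_{j=0}^{n}\binom{n}{j}C^{j+1}\rho_{K}^{n-j}d_{M}^{j}=Cr_{M}^{n}.\label{eq:binom}
\end{equation}

Every distribution $\mu$ satisfies $\mu\tK=\pi+\mu B$, and so by iteration
\begin{equation}
\mu\tK^{n}=\pi+\pi B+\dots+\pi B^{n-1}+\mu B^{n}.\label{eq:series}
\end{equation}
By (\ref{eq:binom}), this converges in norm to $\tpi:=\sum_{i\geq0}\pi B^{i}$, whatever the choice of $\mu$. Thus $\tpi$ is a distribution, is invariant, and is the only invariant distribution. Equation (\ref{eq:series}) with $\mu=\delta_{z}$ and $\mu=\tpi$, and the identity $\pi B=\pi E$, give respectively
\[
\tK^{n}(z,\cdot)-\tpi=(\delta_{z}-\tpi)B^{n},\qquad
\tpi-\pi=\sum_{i\geq0}\pi EB^{i}.
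\]
Taking norms and using (\ref{eq:binom}) proves (\ref{eq:explicit}). Finally, (\ref{eq:original}) follows because $d_{M}\to0$ and $r_{M}\to\rho_{K}$ as $M\to\infty$.
\end{proof}

The bounds (\ref{eq:original}) are the conclusion of Theorem 2 of \citet{Everitt2012}, with $\widetilde{C}=2C$ and $\widetilde{\rho}_{K}=\rho_{K}(1+\epsilon)$. That paper states the second bound in (\ref{eq:hyp}) for almost every starting point, with $C_{L}=C_{L}(v_{0})$. Its proof, like ours, takes $v_{0}$ to be a point at which the bound holds.

We note that $v_{0}$ enters only through the bound on $E$. If the second bound in (\ref{eq:hyp}) holds for all starting points with the same constants, then $v_{0}$ may be any measurable function of the current state, such as an auxiliary field stored from the previous iteration.

\end{document}
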